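# The Exact Price of Causality for Adaptive Video Streaming in Large Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider on-demand streaming to $N$ users over a wireless network whose rate region changes arbitrarily from slot to slot. Quality of Experience (QoE) is the quality played minus a penalty proportional to stall time. We ask how much a causal controller with playback buffers of $B$ slots must lose to a controller that knows the entire future and has buffers of $K$ slots. For divisible video, a fixed ladder of bit rates and convex rate regions, the worst-case loss per user and slot in a large network is $v/W(B/K)$. Here $v$ is the QoE difference between top-quality playback and a stall, and $W(x)$ is the mean number of independent uniform $[0,1]$ variables needed for their sum to exceed $x$. An explicit policy guarantees this long-run loss on every sample path, for all $N$, $B$ and $K$. No policy guarantees a smaller loss as $N,K\to\infty$ with $B/K$ fixed, even with randomization or an exact forecast of $o(K)$ slots. The loss is $v/e$ for equal buffers and about $vK/(2B)$ for large ones. One scalar equation gives this law and the optimal competitive ratio of every ladder. The policy has a max-weight form that applies to massive MU-MIMO helpers. Schedulers that always favor the emptier buffer need about twice the buffer when $B/K$ is large.

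## I. Introduction

Viewers of on-demand video care about picture quality and about whether playback freezes. In Dynamic Adaptive Streaming over HTTP (DASH), a client trades one against the other by choosing the bit rate of each chunk. In a wireless network the clients also compete for the same helper stations, and their link rates change with mobility in ways that need not be stationary. The playback buffer is the client's protection against these changes. This paper determines how much protection a buffer of a given size provides in the worst case.

### A. Motivation and related work

Bethanabhotla, Caire and Neely [1], [2] proposed a cross-layer architecture in which users choose qualities and helpers run a max-weight scheduler. They observe that optimizing quality and stalls jointly, through the playback buffers of all users, is a Markov decision problem of prohibitive dimension. They therefore split the problem. Using universal scheduling [3], they obtain utility within $O(1/V)$ of a $T$-slot lookahead oracle with average backlog $O(V)$. Stalls are left to a pre-buffering heuristic. The joint problem is not solved there, and no converse is given.

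BOLA [4] controls a finite playback buffer directly. Its guarantee concerns one client with stationary bandwidth. Andrews and Zhang [5] and Liang and Modiano [6] treat adversarial channels. They bound backlogs and utility regret up to factors that depend on the network size, and do not model playback.

The closest techniques come from online matching. The nested instance in our converse goes back to Karp, Vazirani and Vazirani [7]. Water-filling with a price given by a differential equation appears in [8], [9], and Banerjee, Deo-Campo Vuong and Kleinberg [10] prove its exact minimax optimality for symmetric objectives. Those models allocate capacity once, whereas a playback buffer is drained and refilled forever. For matching with budget refills, the adversarial bounds of [11] leave a gap.

For multi-queue switches with equal online and offline buffers, Azar and Litichevskey [12] reach the fraction $1-1/e$ by a reduction to fractional matching, and Bienkowski [13] shows that this is optimal. Our single-rate case with $B=K$ is the streaming analogue of that result. Albers and Schmidt [14] show that greedy switch policies reach only $1/2$, and analyze them with enlarged buffers. Section VI is a counterpart of their result. We know of no earlier exact law covering every buffer ratio or quality adaptation.

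### B. Contributions

- We reduce the worst-case joint control of quality, stalls and scheduling to one scalar equation. It gives a policy whose guarantee holds on every sample path, against a controller that knows the whole future (Theorem 1).
- We prove a converse that matches this guarantee as $N,K\to\infty$ with $B/K$ fixed (Theorem 2). The minimax loss is $v/W(B/K)$, whatever the bit rates and the other quality levels (Corollary 1).
- We extend the guarantee to Lipschitz concave fairness utilities, against a frame-averaged benchmark as in [1]. The control parameter $V$ has no effect on the buffer size (Theorem 3).
- We show that the converse holds in the massive MU-MIMO model of [1] with time sharing. We also remove time sharing and divisibility from the policy, at a cost that vanishes when chunks and per-slot downloads are small relative to $K$ (Section V).

The results have three limits. The ladder is fixed, so the chunk-to-chunk size variation allowed in [1] is not covered. We measure the duration of stalls, not their number. The converse uses many users and paths with outages, so a small or benign network may allow a smaller loss.

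## II. System Model

### A. Network and video

There are $N$ users and slots $t=1,2,\dots$. In slot $t$ the numbers of bits delivered to the users form a vector in a region $\mathcal R(t)\subset\mathbb R_+^N$. Each region is nonempty, compact, convex and closed under decreasing coordinates. The sequence of regions, called the *path*, is otherwise arbitrary.

Video is divisible and is measured in slots of playback. It is available in finitely many modes $m$. One unit in mode $m$ takes $b_m>0$ bits and scores $v_m>0$ when played. A stall scores zero. We call $(b_m,v_m)_m$ the *ladder*, and write $v=\max_m v_m$, $b_{\min}=\min_m b_m$ and $b_{\max}=\max_m b_m$.

If mode $m$ has quality $D_m$ and a slot of stalling costs $\lambda$, take $v_m=D_m+\lambda$. The total score is then quality minus stall penalty, plus a term that no controller can affect.

### B. Playback buffer dynamics

In slot $t$, user $u$ downloads $z_{um}(t)\ge0$ units in mode $m$, subject to $(\sum_m b_mz_{um}(t))_u\in\mathcal R(t)$. Put $z_u=\sum_m z_{um}$. The buffer starts empty, has capacity $B$ and is played in order:

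$$X_u(t-1)+z_u(t)\le B,\qquad X_u(t)=\big(X_u(t-1)+z_u(t)-1\big)^+. \tag{1}$$

Let $\mathrm{QoE}(t)$ be the total score played by all users in slots $1,\dots,t$. For each user, the score downloaded exceeds the score played by at most $vB$.

## III. Problem Formulation and Streaming Policy

A *causal* policy sees $\mathcal R(1),\dots,\mathcal R(t)$ before acting in slot $t$. The *benchmark* knows the whole path and obeys (1) with an integer capacity $K$ in place of $B$. Let $\mathrm{OPT}(t)$ be the largest score it can play by slot $t$, and put $\beta=B/K$. We study

$$\Delta(N,B,K)=\inf_{\text{policies}}\ \sup_{\text{paths}}\ \limsup_{t\to\infty}\frac{\mathrm{OPT}(t)-\mathbb E[\mathrm{QoE}(t)]}{Nt}. \tag{2}$$

The path may depend on the policy, but not on its random draws.

We let the benchmark have its own ladder $(b_m^*,v_m^*)$ of positive numbers, with $v^*=\max_m v_m^*$. The main case is a common ladder. Taking $v_m^*=\gamma v_m$ tests whether a policy can be $\gamma$-competitive. Taking $b_m^*=sb_m$ gives the policy $s$ times the benchmark's bandwidth.

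### A. The price curve

Suppose a unit of buffer space has price $\pi\in[0,v]$. Define

$$w(\pi)=\max_m\frac{v_m-\pi}{b_m},\qquad \Psi(\pi)=\max\Big\{0,\ \max_m\big(v_m^*-b_m^*w(\pi)\big)\Big\}. \tag{3}$$

Thus $w(\pi)\ge0$ is the net value of a bit to the policy. The quantity $\Psi(\pi)$ is the benchmark's best profit from one slot of playback when it pays $w(\pi)$ per bit. For $y\ge\Psi(0)$ let $\Phi(y)=\max\{\pi\in[0,v]:\Psi(\pi)\le y\}$. For $\eta\ge\Psi(0)$ consider

$$p(x)=\Phi\big(\eta+A_p(x)\big),\qquad A_p(x)=\int_{(x-1)^+}^{x}p(y)\,dy,\qquad x\ge0. \tag{4}$$

**Lemma 1.** *Equation (4) has a unique continuous solution $p_\eta$, which is nondecreasing and Lipschitz. There is a least $\eta\ge\Psi(0)$ with $p_\eta(\beta)=v$. Call it $\rho$, and write $p=p_\rho$ and $A=A_p$. Then $p(x)=v$ for $x\ge\beta$, and for all $x\ge0$,*

$$\Psi(p(x))\le\rho+A(x). \tag{5}$$

*If $\rho>0$, then also $\Psi(p(x))>0$ and*

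$$\Psi(p(x))\ge\rho+A(x)-v(x-\beta)^+. \tag{6}$$

*Proof:* The function $w$ is piecewise linear with slopes at most $-1/b_{\max}$, and $w(v)=0$. So $\Psi$ is continuous and nondecreasing, with $\Psi(v)=v^*$, and its slope is at least $\min_m b_m^*/b_{\max}$ wherever it is positive. Hence $\Phi$ is nondecreasing and Lipschitz, $\Psi(\Phi(y))=\min\{y,v^*\}$, and $\Phi(y)=v$ exactly when $y\ge v^*$.

Equation (4) is therefore a Volterra equation with a Lipschitz nonlinearity. Picard iteration and Gronwall's inequality give existence, uniqueness and continuity in $\eta$. If $p$ is nonnegative and nondecreasing, so is $A_p$. The iterates started from zero are thus nondecreasing, and so is their limit. Since $A_p$ is $v$-Lipschitz, the solution is Lipschitz.

The set of $\eta\ge\Psi(0)$ with $\eta+A_{p_\eta}(\beta)\ge v^*$ is closed and contains $v^*$, so it has a least element $\rho$. We have $\Psi(p(x))=\min\{\rho+A(x),v^*\}$, which gives (5).

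Now let $\rho>0$. If $\rho=\Psi(0)$, then $\Phi(\rho)=0$ and $p\equiv0$, contradicting $p(\beta)=v$. So $\rho>\Psi(0)$, and minimality gives $\rho+A(\beta)=v^*$. Hence $\Psi(p(x))=\rho+A(\min\{x,\beta\})$, which is positive and implies (6). ∎

Put $P(x)=\int_0^xp$. This function is convex, nondecreasing and $v$-Lipschitz, and $A(x)=P(x)-P((x-1)^+)$.

### B. The lane policy

Each user keeps $K$ counters $x_{u0},\dots,x_{u,K-1}$, called *lanes*, which start at zero. They are used only for accounting, and the video is still played in order. Each user also has a weight $\theta_u\ge0$, equal to $1$ except in Theorem 3.

*1) Download.* In slot $t$, choose feasible amounts $z_{um}$ and credits $y_{uj}\ge0$, with $\sum_jy_{uj}=\sum_mz_{um}$, that maximize

$$\sum_u\theta_u\Big[\sum_mv_mz_{um}-\sum_j\big(P(x_{uj}+y_{uj})-P(x_{uj})\big)\Big]. \tag{7}$$

Take a maximizer with all $x_{uj}+y_{uj}\le\beta$, and add the credits to the lanes. Such a maximizer exists. Credit above $\beta$ costs $v$ per unit, so removing it, together with as much video, does not decrease (7).

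*2) Playback.* At the end of slot $t$, each user lowers lane $t\bmod K$ from $x$ to $(x-1)^+$.

The policy respects (1). Indeed, $X_u\le\sum_jx_{uj}$ at all times. A download adds the same amount to both sides. Playback either empties the real buffer or lowers it by $1$, while the lanes lose at most $1$. Finally, $\sum_jx_{uj}\le K\beta=B$.

The first-order conditions of (7) have the layered form of [1]. Let $\pi_u$ be the price $p$ of the lowest lane of user $u$ after the download. A user with positive weight takes modes that attain $w(\pi_u)$. The rates $\mu_u$ maximize $\sum_u\theta_uw(\pi_u)\mu_u$ over $\mathcal R(t)$. The mode rule is that of BOLA [4], with a different price.

### C. The basic inequality

**Lemma 2.** *Let the weights be constant on an interval $I$ of $T$ slots. Let $D_u$ be the score that the policy downloads for user $u$ in $I$. For any benchmark control, let $D_u^*$ be the score of the video that it both downloads and plays for $u$ in $I$. Let $\Lambda_u=\sum_jP(x_{uj})\le vB$, evaluated at the start of $I$. Then*

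$$\sum_u\theta_uD_u\ \ge\ \sum_u\theta_u\big(D_u^*-\rho T-\Lambda_u\big). \tag{8}$$

*Proof:* For $t,t'\in I$, let $z_{um}^*(t,t')$ be the amount that the benchmark downloads in mode $m$ in slot $t$ and plays in slot $t'$. Its buffer holds at most $K$ units, so this amount is zero unless $t\le t'<t+K$. Also $\sum_{t,m}z_{um}^*(t,t')\le1$ for each $t'$.

Let $x_{uj}^+(t)$ be the level of a lane after the download in slot $t$. Let $\xi_u(t')=x_{u,\,t'\bmod K}^+(t')$ be the level of the lane about to be lowered in slot $t'$. That lane is not lowered in the preceding $K-1$ slots, so

$$x_{u,\,t'\bmod K}^+(t)\le\xi_u(t')\qquad\text{for }t\le t'<t+K. \tag{9}$$

Let $\Omega(t)$ be the maximum of (7). The objective is concave and differentiable and the feasible set is convex. Hence the chosen point also maximizes the linear function

$$\sum_u\theta_u\Big[\sum_mv_mz_{um}-\sum_jp\big(x_{uj}^+(t)\big)y_{uj}\Big]. \tag{10}$$

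By convexity of $P$, $\Omega(t)$ is at least the value of (10) at the chosen point. It is therefore at least the value of (10) at every feasible point.

We use the following point. For each $u$ and $t'$, take the $\sum_mb_m^*z_{um}^*(t,t')$ bits used by the benchmark. Spend them on a mode attaining $w\big(p(x_{u,\,t'\bmod K}^+(t))\big)$, and credit the resulting video to lane $t'\bmod K$. This uses no more bits than the benchmark, so it is feasible. Since $w\circ p$ is nonincreasing, (9) gives

$$\Omega(t)\ge\sum_u\theta_u\sum_{t',m}b_m^*z_{um}^*(t,t')\,w\big(p(\xi_u(t'))\big).$$

By (3), $b_m^*w(\pi)\ge v_m^*-\Psi(\pi)$ and $\Psi\ge0$. Summing over $t\in I$ and applying (5),

$$\sum_{t\in I}\Omega(t)\ge\sum_u\theta_u\Big[D_u^*-\rho T-\sum_{t'\in I}A(\xi_u(t'))\Big]. \tag{11}$$

The playback step in slot $t'$ reduces $\sum_jP(x_{uj})$ by exactly $A(\xi_u(t'))$. If $\Lambda_u'\ge0$ is the value of this sum at the end of $I$, telescoping gives

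$$\sum_{t\in I}\Omega(t)=\sum_u\theta_u\Big[D_u-\Lambda_u'+\Lambda_u-\sum_{t'\in I}A(\xi_u(t'))\Big].$$

Comparison with (11) proves (8). ∎

## IV. Policy Performance

**Theorem 1 (achievability).** *For all $N$, $B$ and $K$, on every path and for every $t$, the lane policy satisfies*

$$\mathrm{QoE}(t)\ge\mathrm{OPT}(t)-N(\rho t+vB).$$

*Proof:* Apply Lemma 2 to $I=\{1,\dots,t\}$, where $\Lambda_u=0$. Each user ends with score at most $vB$ unplayed. ∎

The argument treats each user separately. Users may thus have different ladders and buffer sizes, with the loss $\rho t+vB$ computed for each and summed.

**Theorem 2 (converse).** *Let $L\ge0$ and $r\ge1$ be integers with $n=\min\{N,K/(L+r)\}\ge4$. Consider any policy, possibly randomized, that sees the regions up to slot $t+L$ before acting in slot $t$. There is a path on which*

$$\liminf_{t\to\infty}\frac{\mathrm{OPT}(t)-\mathbb E[\mathrm{QoE}(t)]}{Nt}\ge\rho-C\,\frac{\ln n}{\sqrt n},$$

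*where $C$ depends only on the two ladders and $\beta$. In every slot of this path the helpers serve disjoint sets of users. Each helper time-shares one peak rate, at most $K\max_mb_m^*/r$, within its set.*

*Proof:* See Appendix A. ∎

With $L=0$ and $r=1$, the two theorems show that $\Delta(N,B,K)\to\rho$ as $N,K\to\infty$ with $\beta$ fixed. A forecast of $o(K)$ slots does not change this limit.

To evaluate $\rho$, let $W_\sigma$ solve $W_\sigma(x)=1+\sigma\int_{(x-1)^+}^xW_\sigma$. Integration over successive unit intervals gives

$$W_\sigma(x)=\sum_{j=0}^{\lfloor x\rfloor}\frac{(-\sigma)^j(x-j)^j}{j!}\,e^{\sigma(x-j)}.$$

Write $W=W_1$. Its equation is the renewal equation for the uniform law on $[0,1]$, so $W(x)$ is the mean number of uniform variables needed to exceed $x$. Wald's identity gives $2x<W(x)\le2x+2$, and the renewal theorem gives $W(x)-2x\to2/3$ [15].

**Corollary 1.** *The following guarantees hold for all $N$ and $K$, and are best possible as $N,K\to\infty$ with $\beta$ fixed.*

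*(a) For any common ladder, the loss per user and slot is*

$$\boxed{\ \rho=\frac{v}{W(B/K)}\ }$$

*and the price curve is $p(x)=vW(x)/W(\beta)$ on $[0,\beta]$.*

*(b) The fraction $\gamma$ of $\mathrm{OPT}$ can be guaranteed, up to an additive constant, exactly when $\rho=0$ for the benchmark ladder $(b_m,\gamma v_m)$. With a single mode, the optimal fraction is $1-1/W(\beta)$.*

*(c) With a single mode and $s\ge1$ times the benchmark's bandwidth, the loss is $v\big(s/W_{1/s}(\beta)-s+1\big)^+$.*

*Proof:* By Theorems 1 and 2 it suffices to solve (4).

(a) For every mode, $v_m-b_mw(\pi)\le\pi$, with equality for the mode attaining $w(\pi)$. So $\Psi(\pi)=\pi$ and $p_\eta=\min\{\eta W,v\}$.

(b) The criterion restates the two theorems. With a single mode and $\gamma\le1$, $\Psi(\pi)=(\pi-(1-\gamma)v)^+$ and $p_0=\min\{(1-\gamma)vW,v\}$. Thus $\rho=0$ exactly when $(1-\gamma)W(\beta)\ge1$.

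(c) Here $\Psi(\pi)=(s\pi-(s-1)v)^+$, so $p_\eta=\min\{s^{-1}(\eta+(s-1)v)W_{1/s},\,v\}$. ∎

At $\beta=1$, part (c) has the form that Deng and Hou [16] found for one-shot data offloading.

We now turn to fairness. Assume a common ladder, and let each $\phi_u$ be concave, nondecreasing and $G$-Lipschitz on $[0,\infty)$. Divide time into frames of $T$ slots, and let $q_{uj}$ be the score per slot that user $u$ plays in frame $j$. Put $\epsilon=v(2B+K)/T$ and fix $V>0$.

Run the lane policy with weights $\theta_{uj}$ in frame $j$, starting from $\theta_{u1}=0$. At the end of the frame, user $u$ computes

$$\gamma_{uj}\in\arg\max_{0\le\gamma\le v}\big(\phi_u(\gamma)-\theta_{uj}\gamma\big),\qquad \theta_{u,j+1}=\Big[\theta_{uj}+\frac{\gamma_{uj}-q_{uj}-\rho-\epsilon}{V}\Big]_0^G,$$

where $[\cdot]_0^G$ is projection onto $[0,G]$. This is a clipped version of the virtual queue of [1], [3].

**Theorem 3 (fairness).** *On any path, let $q_{uj}^*$ be the frame averages of any benchmark control, and put $\bar q_u=\frac1F\sum_{j=1}^Fq_{uj}$. Then*

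$$\sum_u\phi_u(\bar q_u+\rho+\epsilon)\ge\frac1F\sum_{j=1}^F\sum_u\phi_u(q_{uj}^*)-N\Big(\frac{(2v+\epsilon)^2}{2V}+\frac{VG^2}{2F}\Big).$$

*Proof:* See Appendix B. ∎

The buffer size stays $B$ for all $T$ and $V$. Taking $T$, $V$ and $F/V$ large, a compensation of $v/W(\beta)$ per user is enough to approach the benchmark's frame-averaged utility.

## V. Wireless System Model with Massive MU-MIMO Helpers

### A. Helpers with massive MU-MIMO

In the model of [1], a helper with $M$ antennas beamforms to $i\le S$ users, where $S\le M$. Each receives a rate proportional to $\log(1+\sigma(M-i+1)/i)$, where $\sigma$ is its large-scale signal to interference plus noise ratio. Rates from different helpers add, and the path gains vary arbitrarily. With time sharing, the regions satisfy Section II, so Theorems 1 and 3 apply.

Theorem 2 also holds in this model, with $N$ replaced by $\lfloor N/S\rfloor$ and the peak rate multiplied by $S$. To see this, replace each user of Appendix A by a batch of $S$ co-located users. Give all users in range of a helper the same $\sigma$, and zero gain to the other helpers.

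The helper's largest sum rate increases continuously from $0$ to $\infty$ with $\sigma$. Choose $\sigma$ so that it equals $S$ times the rate offered in Appendix A. No schedule exceeds this sum rate, and time sharing lets the benchmark split it equally within any one batch. The batch averages of the policy obey the rate constraints of Appendix A and the inequalities (12), which is all that the proof uses.

### B. Transmission scheduling without time sharing

We now drop convexity and freeze the weights within each slot. Suppose no user can receive more than $Zb_{\min}$ bits in a slot, where $1\le Z\le K$. Divide time into blocks of $\ell=\lceil\sqrt{ZK}\rceil$ slots, and use $K'=\lceil K/\ell\rceil+1$ lanes.

1. At the start of a slot, user $u$ computes $\pi_u=p(\min_jx_{uj})$ and requests a mode attaining $w(\pi_u)$. If $w(\pi_u)=0$, it requests nothing.
2. The helpers maximize $\sum_uw(\pi_u)\mu_u$ over $\mathcal R(t)$.
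3. A user that receives $z$ units adds $z/\ell$ to its lowest lane.
4. At the end of block $i$, lane $i\bmod K'$ is lowered from $x$ to $(x-1)^+$.

With massive MU-MIMO helpers, step 2 is solved exactly, and separately at each helper, by the sorting algorithm of [1, Sec. V-B].

**Proposition 1.** *This policy needs a buffer of at most $B+O(\sqrt{ZK})$. Its long-run loss per user and slot is at most $\rho+O(\sqrt{Z/K})$, even against a benchmark that can time-share. The implied constants depend only on the ladders and $\beta$.*

*Proof:* A lane is credited only while it is below $\beta$, so no level exceeds $\beta+Z/\ell$. Let $Y_u=\ell\sum_jx_{uj}$. We claim that $X_u\le Y_u+\ell$ at block boundaries.

If the buffer never empties during a block, it loses $\ell$ units, while $Y_u$ loses at most $\ell$. If it empties, it ends with at most the block's downloads, and these are at most the final $Y_u+\ell$. This proves the claim. Downloads raise $X_u$ and $Y_u$ equally, so the buffer never exceeds $K'(\beta\ell+Z)+\ell=B+O(\sqrt{ZK})$.

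Let $\kappa$ be the Lipschitz constant of $p$. Crediting $z\le Z$ units raises $\ell\sum_jP(x_{uj})$ by at most $\pi_uz+\kappa Zz/(2\ell)$. Let $\Omega(t)$ be the score downloaded in slot $t$ minus the sum of these increases. If $\mu_u^*$ are the benchmark's rates, step 2 gives

$$\Omega(t)\ge\sum_uw(\pi_u)\mu_u^*-\frac{\kappa Z}{2\ell}\sum_uz_u(t).$$

Video downloaded by the benchmark in block $i$ is played in some block $i'$ with $i\le i'<i+K'$. Let $\xi$ be the level of lane $i'\bmod K'$ just before it is lowered at the end of block $i'$. As in (9), $\pi_u\le p(\xi)$.

The benchmark plays at most $\ell$ units per block, and lowering the lane reduces $\ell\sum_jP(x_{uj})$ by $\ell A(\xi)$. The summation in Lemma 2 therefore applies, with blocks in place of playback slots. The only extra loss is $\kappa Z/(2\ell)$ per unit downloaded, and each user downloads at most $t+O(1)$ units by slot $t$. ∎

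Taking $r$ of order $K/Z$ in Theorem 2 respects the peak rate constraint. For a common ladder, this policy is therefore asymptotically optimal when $N$, $Z$ and $K/Z$ all grow.

### C. Whole chunks

**Proposition 2.** *Any causal policy for divisible video can be converted into one that downloads chunks of $c$ slots in order, each in a single mode, and plays only completed chunks. The rates and the long-run score are unchanged. The buffer grows by at most $2E+3c$, where $E=2c\sum_mb_m/b_{\min}$.*

*Proof:* Simulate the divisible policy and feed the same bits to the real client. Let $e_m$ be the real minus the simulated amount downloaded in mode $m$, counting the chunk in progress. Then $\sum_mb_me_m=0$ at all times, so each new chunk can be started in a mode with $e_m\le0$.

This keeps every $e_m\le c$. Hence $\sum_m|e_m|\le(2/b_{\min})\sum_mb_me_m^+\le E$. The downloaded scores differ by at most $vE$, and the cumulative playable amounts differ by at most $E+c$.

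By (1), the buffer level is the maximum, over intervals ending at the present, of input minus length. The two buffers thus differ by at most $2(E+c)$, plus the chunk in progress. ∎

## VI. Comparison with Buffer-Level Scheduling

The lanes carry more information than the buffer level, and we show that the natural rules based on that level alone fall short. Take one common mode with $b=v=1$. Call a policy *level-greedy* if it has two properties:

1. A user alone in range of a helper takes as much as it can store.
2. If two users share a helper at a common peak rate $\mu$, and their buffers differ by more than $\mu$, the fuller one gets nothing.

Max-weight scheduling has both properties whenever the weight is a common, positive, strictly decreasing function of the buffer level.

**Proposition 3.** *Let $\delta\ge2$ be an integer dividing $B$ and $K$, with $2\delta\le B\le\delta^2$ and $K\ge3\delta$. With one helper and $N=(B+K)/\delta$ users, there is a path on which every level-greedy policy loses at least $(K-5\delta)/(K+B)$ per user and slot in the long run.*

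*Proof:* Divide time into rounds of $\delta$ slots, owned by the users in cyclic order. Put $g=B/\delta$. In slot $j=1,\dots,g-2$ of a round, the helper is shared at peak rate $\delta$ by the owner and by the user who owned the round $g-1-j$ rounds earlier. The slot is idle if there is no such round. In the last slot, the owner is alone, at peak rate $B+K$. All other slots are idle.

We show by induction that under the policy, a user ends its round with $B-1$ units and receives nothing until its next round. The owner starts its round empty, so it holds at most $(j-1)\delta$ before slot $j$. Its competitor then holds at least $B-(g-1-j)\delta=(j+1)\delta$, and so gets nothing. The last slot fills the owner's buffer. Thus each user downloads at most $B+\delta$ per period of $B+K$ slots.

The benchmark gives the owner $K-2\delta$ units in the last slot, and gives every shared slot to the competitor. After its own round, a user thus receives $\delta$ units in each of the next $g-2$ rounds. Since $K\ge3\delta$, it plays without interruption until this video runs out, and its buffer never exceeds $K$. It plays $B+K-4\delta$ units per period. ∎

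With $\delta$ of order $\sqrt B$, this loss tends to $1/(1+\beta)$. The table evaluates the two formulas in units of $v$.

| $B/K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Minimax loss, $1/W(\beta)$ | 0.368 | 0.214 | 0.150 | 0.094 | 0.048 |
| Level-greedy lower bound, $1/(1+\beta)$ | 0.500 | 0.333 | 0.250 | 0.167 | 0.091 |

Since $W(\beta)\sim2\beta$, a level-greedy policy needs asymptotically at least twice the buffer for the same guarantee.

## Appendix A: Proof of Theorem 2

If $\rho=0$, the path with zero rates suffices. Assume $\rho>0$, and put

$$k=\lfloor\sqrt n\rfloor,\qquad d=k(L+r),\qquad \tau=K-d,\qquad \beta'=\frac{B+d}{\tau},\qquad a=\frac{\max_mb_m^*}{b_{\min}}.$$

Then $d\le K/\sqrt n\le K/2$ and $0\le\beta'-\beta\le2(1+\beta)/\sqrt n$. We use $N'=k\lfloor N/k\rfloor$ users and give the others zero rate.

Throughout, $z_{um}$ and $X_u$ denote expectations over the policy's random draws. The expected rates lie in the regions by convexity, and (1) gives

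$$X_u(t)\ge0,\qquad X_u(t-1)+z_u(t)\le B,\qquad X_u(t)\ge X_u(t-1)+z_u(t)-1. \tag{12}$$

These expectations depend only on the regions up to slot $t+L$. We may therefore use them to construct a deterministic path.

**The path.** Time is divided into cycles of $\tau$ slots. The *level* $x_u$ of a user is its buffer at the start of the cycle, plus its downloads so far in the cycle, all divided by $\tau$. Downloads will occur only in the first $d$ slots. By (12), every level is at most $\beta'$, and the next cycle starts at a level of at least $(x_u-1)^+$.

At the start of a cycle, sort the users by level and cut the list into groups of $k$ consecutive users. Each group gets its own helper, and all its members are initially *active*. The groups perform $k$ steps in parallel. A step consists of $L$ idle slots followed by $r$ slots of service.

Let $\bar x$ be the mean level of a group's active users at the start of a step. Since $\Psi(p(\bar x))>0$, some mode $m$ satisfies

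$$v_m^*-b_m^*w(p(\bar x))=\Psi(p(\bar x)). \tag{13}$$

In each service slot the helper offers $\tau b_m^*/r$ bits, to be shared arbitrarily among the active users. After the step, the active user with the lowest level leaves, and it has zero rate for the rest of the cycle. Each of our choices is followed by $L$ idle slots, so the expectations on which it depends are already determined when it is made.

**The benchmark.** It gives all the bits of a step to the user who leaves after that step, in mode $m$. Each user thus downloads exactly $\tau$ units per cycle, within the first $d$ slots.

We check by induction that its buffer is at most $d$ at the start of every cycle, and hence never exceeds $d+\tau=K$. If the buffer never empties during a cycle, it ends where it started. If it last empties at the end of slot $i<d$ of the cycle, it ends with at most $\tau-(\tau-i)<d$. If it empties at the end of a slot $i\ge d$, it stays empty.

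From now on, downloads and scores are divided by $\tau$. The benchmark then earns $v_m^*$ in the step.

**One step.** For a group with $i$ active users of mean level $\bar x$, define

$$\Pi=iP(\bar x)+\sum_{u\text{ has left}}P\big((x_u-1)^+\big),$$

where the first term is zero if $i=0$. Suppose the policy downloads an amount $Y$ with score $U$ in the step. It uses at most $b_m^*$ bits, so $Y\le a$. By (3) and (13),

$$U-p(\bar x)Y\le b_m^*w(p(\bar x))=v_m^*-\Psi(p(\bar x)). \tag{14}$$

The download raises the mean to $\tilde x=\bar x+Y/i$. By convexity,

$$iP(\tilde x)\ge iP(\bar x)+p(\bar x)Y. \tag{15}$$

The departing user has a level $y\le\tilde x$. If $i>1$, the remaining users have a mean $\bar x'$ with $(i-1)(\bar x'-\tilde x)=\tilde x-y$. Convexity of $P$ and monotonicity of $p$ give

$$(i-1)P(\bar x')\ge(i-1)P(\tilde x)+p(\tilde x)(\tilde x-y),$$

$$P\big((y-1)^+\big)\ge P\big((\tilde x-1)^+\big)-p(\tilde x)(\tilde x-y).$$

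Adding these,

$$(i-1)P(\bar x')+P\big((y-1)^+\big)\ge iP(\tilde x)-A(\tilde x). \tag{16}$$

If $i=1$, then $y=\tilde x$ and (16) is an equality.

Since $A$ is $v$-Lipschitz, (15) and (16) show that the step changes $\Pi$ by at least $p(\bar x)Y-A(\bar x)-va/i$. Combining this with (14) and (6),

$$v_m^*-U\ \ge\ \rho-v(\beta'-\beta)-\frac{va}{i}-\big(\Pi_{\text{after}}-\Pi_{\text{before}}\big). \tag{17}$$

**One cycle.** Let $\Gamma=\sum_uP(x_u)$ at the start of the cycle, and let $\Gamma'$ be the same quantity at the start of the next.

After the last step all users have left. The sum of $\Pi$ over the groups is then $\sum_uP((x_u-1)^+)\le\Gamma'$.

Before the first step, the groups are consecutive in sorted order, so their ranges of levels add up to at most $\beta'$. Since $P$ is $v$-Lipschitz, the sum of $\Pi$ is then at least $\Gamma-kv\beta'$.

Now sum (17) over $i=k,\dots,1$ and over the groups. In this cycle, the benchmark's downloaded score exceeds the policy's by at least

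$$N'\Big(\rho-v(\beta'-\beta)-\frac{va(1+\ln k)}{k}\Big)-kv\beta'-(\Gamma'-\Gamma).$$

The last term telescopes over the cycles and is bounded. Played and downloaded scores differ by a bounded amount. A cycle has $\tau$ slots and scores were divided by $\tau$, so the long-run loss per user and slot is at least

$$\frac{N'}{N}\Big(\rho-v(\beta'-\beta)-\frac{va(1+\ln k)}{k}\Big)-\frac{kv\beta'}{N}.$$

Finally, $1-N'/N\le k/N\le1/\sqrt n$, $k\ge\sqrt n/2$ and $\rho\le v^*$. The bound is thus at least $\rho-C\ln n/\sqrt n$. ∎

## Appendix B: Proof of Theorem 3

Apply Lemma 2 to frame $j$. In that frame the policy plays a score of at least $D_u-vB$, and the benchmark plays at most $D_u^*+vK$. With $a_{uj}=q_{uj}+\rho+\epsilon$, this gives

$$\sum_u\theta_{uj}q_{uj}^*\le\sum_u\theta_{uj}a_{uj}.$$

By the choice of $\gamma_{uj}$, we have $\phi_u(q_{uj}^*)\le\phi_u(\gamma_{uj})+\theta_{uj}(q_{uj}^*-\gamma_{uj})$. Hence

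$$\sum_u\phi_u(q_{uj}^*)\le\sum_u\big[\phi_u(\gamma_{uj})+\theta_{uj}(a_{uj}-\gamma_{uj})\big]. \tag{18}$$

Fix $u$. Let $\theta\in[0,G]$ be a supergradient of $\phi_u$ at $\bar a_u=\bar q_u+\rho+\epsilon$. Projection is nonexpansive and $|a_{uj}-\gamma_{uj}|\le2v+\epsilon$, so

$$(\theta_{u,j+1}-\theta)^2\le(\theta_{uj}-\theta)^2-\frac2V(\theta_{uj}-\theta)(a_{uj}-\gamma_{uj})+\frac{(2v+\epsilon)^2}{V^2}.$$

Summing over $j$ yields the usual online gradient bound [17]:

$$\sum_j\theta_{uj}(a_{uj}-\gamma_{uj})\le\theta\sum_j(a_{uj}-\gamma_{uj})+\frac{VG^2}{2}+\frac{F(2v+\epsilon)^2}{2V}.$$

Concavity gives $\phi_u(\gamma_{uj})\le\phi_u(\bar a_u)+\theta(\gamma_{uj}-\bar a_u)$, and therefore

$$\sum_j\big[\phi_u(\gamma_{uj})+\theta(a_{uj}-\gamma_{uj})\big]\le F\phi_u(\bar a_u).$$

Sum (18) over $j$, substitute the last two bounds, and divide by $F$. ∎
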